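# On the Computational Inevitability of Collapse in Self-Consuming Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models retrained on their predecessors' output accumulate error. We ask whether a better training algorithm could always prevent this, and show that efficient training cannot. Under a standard cryptographic assumption, we exhibit a smooth family of distributions that can be learned in polynomial time to total variation (TV) error $n^{-1/4}$. On this family, every polynomial-time learner whose models keep the format and smoothness of the data accumulates these errors linearly. The lower bound holds for every mixture of real data and earlier generations. It has exactly the coefficients of the upper bound of Fu et al. (2024), and it is attained when sample sizes are equal. In particular, keeping $T$ fully synthetic generations within error $\epsilon$ takes $\Theta((T/\epsilon)^4)$ samples per generation. With unlimited computation and the same restrictions on the models, $O(\epsilon^{-4}\log(T/\epsilon))$ samples suffice. Finally, we prove the same lower bound without any cryptographic assumption for all estimators that produce smooth models by averaging their training labels.

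## 1. Introduction

The output of one generative model often becomes training data for the next. Repeating this process can make the models drift away from the real distribution, a phenomenon called model collapse (Shumailov et al., 2024; Alemohammad et al., 2024). The basic quantitative question is how much data, and how much real data, it takes to stop the drift.

Fu et al. (2024) gave sufficient conditions for arbitrary mixtures of earlier generations. For a class of diffusion models, they bounded the TV error of model $i+1$ by

$$\sum_{k=0}^{i}A_{i,k}\,n_k^{-1/4},\tag{1}$$

up to dimension factors, logarithms and a prior-mismatch term. Here $n_k$ is the sample size at generation $k$, and $A_{i,k}$ is determined by the mixing proportions. They drew three conclusions. A fully synthetic loop needs quartic sample growth. Real data added only at the end must form a $1-O(1/i)$ fraction of the last training set. Additional synthetic data first hurts and then helps.

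These conclusions were read from an upper bound for one algorithm, so they leave open whether the costs are unavoidable. There is good reason for doubt. Unbiased errors partly cancel, and a learner that rounds its estimate can remove sampling noise as a digital repeater does.

We prove that the costs are unavoidable in the worst case, for a computational reason. A learner can be able to imitate a distribution without being able to correct errors in it. Our contributions are as follows.

1. We prove a converse to (1), for every data cycle, against all polynomial-time learners that are *proper* and *regular*. These terms mean that the models have the same format as the data and remain smooth. An efficient learner attains the bound for equal sample sizes (Theorem 4.1).

2. We show that the obstruction is computational. On the same family, an inefficient proper and regular learner pays only a logarithm in the number of generations (Theorem 4.2).

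3. We determine the optimal sample growth, real-data fraction and phase transition for efficient learners. Varying the dimension makes the necessary growth a polynomial of arbitrarily high degree.

4. We prove the lower bound unconditionally for regular averaging estimators, whatever their kernels, bandwidths or weights (Theorem 5.2).

## 2. Related Work

Most lower bounds on collapse concern a specified estimator. Shumailov et al. (2024) and Suresh et al. (2024) analyze discrete and Gaussian estimates. Xu, He and Cheng (2025) relate the required sample growth to the bias of a parametric estimator. Khelifa, Turner and Venkataramanan (2026a,b) bound the error of recursive diffusion models from both sides in terms of score errors, and study the effect of repeated smoothing. On the positive side, Gerstgrasser et al. (2024) and Wang, Niu and Li (2026) give guarantees when data accumulate. These results do not determine what a different training algorithm could achieve.

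Kanabar and Gastpar (2025) prove minimax bounds that measure the statistical cost of not knowing which samples are real. Racca, Valko and Sanyal (2026) study generation in the limit under adversarial replay. Cryptographic hardness of learning a generator goes back to Kearns et al. (1994); see also Risteski and Vuong (2026). There, a single round of learning is already hard. In our family a single round is easy, and the difficulty arises only in the loop. To our knowledge, this is the first statistical–computational gap for model collapse.

We use several earlier ideas. Bun et al. (2023) used rerandomizable encryption to separate efficient private learning from efficient replicable learning. Replacing plaintexts by identifiers comes from Canetti, Krawczyk and Nielsen (2003). Testing a positive operator on $1,\cos,\sin$ is the method of Korovkin (1953). Our efficient learner is a standard spline smoother. Rounding is a familiar stabilizer, used for example by Impagliazzo et al. (2022), and serves here only as a benchmark.

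## 3. Background

### 3.1 Self-Consuming Training and Data Cycles

We use the loop of Fu et al. (2024). Let $p_0$ be the real distribution. At generation $i=0,\dots,T-1$, a learner receives $n_i$ independent examples from

$$p_i=\alpha_i p_0+\sum_{k=1}^{i}\beta_i^k\,\widehat p_k$$

and trains a model $\widehat p_{i+1}$ from scratch. The weights are fixed, nonnegative and sum to one. The learner may depend on $i$, $T$ and all the weights. It sees neither the sources of its examples nor the parameters of earlier models.

The **general data cycle** allows any weights. The **full synthetic cycle** has $\beta_i^i=1$. The **balanced cycle** gives each source weight $1/(i+1)$.

Define the *ancestry chain* to move from $t$ to $k-1$ with probability $\beta_t^k$, and to stop with probability $\alpha_t$. Let $A_{i,k}$ be the probability that the chain started at $i$ visits $k$. Then $A_{i,i}=1$ and $A_{i,k}=\sum_{j=k+1}^{i}\beta_j^{k+1}A_{i,j}$, so these are the coefficients in (1). For a fixed dimension $d\ge1$, put

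$$r=\frac{2}{d+4},\qquad S_{i+1}=\sum_{k=0}^{i}A_{i,k}\,n_k^{-r}=n_i^{-r}+\sum_{k=1}^{i}\beta_i^kS_k.\tag{2}$$

For $d=4$, this is (1).

### 3.2 Background on Rerandomizable Encryption

Let $\lambda$ be a security parameter. *Efficient* means computable by randomized circuits of size polynomial in $\lambda$, and we allow uniform draws from finite sets. *Negligible* means $\lambda^{-\omega(1)}$.

**Assumption 3.1.** There is an efficient, perfectly correct public-key encryption scheme whose messages can encode $0,\dots,2^\lambda-1$, with the following properties.

- **Rerandomization.** A public efficient algorithm turns any encryption of $m$ into a fresh sample from $\mathrm{Enc}(m)$.
- **Replayable chosen-ciphertext (RCCA) security.** An adversary receives the public key and a decryption oracle, chooses $m_0,m_1$, and receives $\mathrm{Enc}(m_b)$ for a random bit $b$. From then on, the oracle answers "test" whenever the plaintext is $m_0$ or $m_1$. Every efficient adversary has negligible advantage in guessing $b$.

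Prabhakaran and Rosulek (2007) gave the first perfectly rerandomizable RCCA scheme. The scheme of Faonio, Fiore, Herranz and Ràfols (2019) satisfies Assumption 3.1 under the decisional Diffie–Hellman assumption in both source groups of a pairing (SXDH), taken against circuits.

### 3.3 The Distribution Family

Let $\mathcal X$ be the grid of spacing $1/M$ on the torus $(\mathbb R/\mathbb Z)^d$, with $M$ a power of two. Function norms use the uniform probability measure on $\mathcal X$, and $|x-y|_\infty$ is the torus distance. Write

$$\Delta_{l,v}f(x)=f(x+ve_l)-2f(x)+f(x-ve_l),\qquad D_l=M^2\Delta_{l,1/M}.$$

For $f:\mathcal X\to[0,1]$, an example from $p_f$ consists of a uniform *prompt* $x$ and a *response* $\mathrm{Enc}(b)$, where the *label* $b$ is Bernoulli with mean $f(x)$. Correctness gives $TV(p_f,p_g)=\|f-g\|_1$. The real distribution is $p_{f_0}$ for a target $f_0$ in

$$\mathcal F=\{f:\mathcal X\to[\tfrac14,\tfrac34]\ :\ \|D_lf\|_\infty\le1\text{ for all }l\}.$$

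One key pair is drawn at the start, and the learner receives the public key. A model is an efficient randomized program that maps a prompt to a response. The quantities $T$, $M$ and $n_k$ are bounded by an arbitrary polynomial in $\lambda$.

**Definition 3.2.** A learner is **proper** if, whenever its training responses are encryptions of bits, its model generates $p_f$ for some $f:\mathcal X\to[0,1]$. We then write $\widehat p_k=p_{f_k}$. It is **$L$-regular** if, for every key and target,

$$\mathbb E\,(D_lf_k(x))^2\le L^2\qquad\text{for all }k,l,x.$$

Regularity holds, for example, if all models lie in a fixed smoothness ball. It is a mean-square analogue of the assumption of Fu et al. that every $p_i$ is smooth.

All expectations are conditional on the key unless stated otherwise. The risks are

$$R_k=\sup_{f_0\in\mathcal F}\mathbb E\,TV(\widehat p_k,p_0),\qquad R^*=\max_{k\le T}R_k.$$

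Constants, including those hidden in $\lesssim$ and $\asymp$, depend only on $d$ and $L\ge1$. We assume throughout that the grid is fine: $M\ge C\max_kn_k$ for a sufficiently large constant $C$.

## 4. Theoretical Results for Efficient Learners within Self-Consuming Loops

### 4.1 General Data Cycle: Linear Accumulation Is Unavoidable

**Theorem 4.1.** Suppose Assumption 3.1 holds, and fix any data cycle.

**(a)** There are constants $c_0,c>0$ such that every efficient, proper, $L$-regular learner satisfies the following, except with negligible probability over the key. For every $i<T$, if $R_1,\dots,R_{i+1}\le c_0$, then

$$R_{i+1}\ \ge\ c\sum_{k=0}^{i}A_{i,k}\,n_k^{-r}.$$

In particular, $R^*\gtrsim\min\{1,\max_{k\le T}S_k\}$.

**(b)** If all $n_k$ are equal, there is an efficient, proper, $L_0$-regular learner with $R_k\lesssim\min\{1,S_k\}$ for every $k$ and every key. Here $L_0$ depends only on $d$. The learner uses neither the generation index nor the mixing weights.

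**Proof sketch of Theorem 4.1.** Replace the label inside each training ciphertext by the index of that example. RCCA security implies that this does not noticeably change the loop, provided that a generated index is read as the corresponding label. In the modified loop, the learner chooses which examples to copy independently of their labels. Its model is therefore a nonnegative average of those labels. Section 5 shows that smooth averaging loses at least a constant times $n_k^{-r}$ of the signal's amplitude at generation $k$, and that later averaging cannot restore it. For (b), the learner rerandomizes the response of a nearby training example.

The next theorem shows that the lost signal could have been preserved with more computation.

**Theorem 4.2.** If all $n_k=n$, there is a computationally unbounded, proper, $L_0$-regular learner such that, for every key and every data cycle,

$$R^*\lesssim\left(\frac{\log(3nT)}{n}\right)^{r}.$$

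**Remark 4.3 (Comparison with Previous Works).** The first model in Theorem 4.1(b) has error $O(n^{-r})$, the classical minimax rate for two derivatives (Stone, 1982). Thus encryption does not slow down a single round of learning. Yet in the full synthetic cycle, every efficient proper regular learner reaches constant error within $O(n^r)$ generations. The learner of Theorem 4.2 maintains any fixed accuracy for $e^{\Omega(n)}$ generations.

**Remark 4.4 (Scope).** Theorem 4.1 is a worst-case result over distribution families. It does not assert that the particular diffusion model of Fu et al. attains (1). Some restriction on the models is also essential: Appendix G shows that an efficient learner can escape by replaying its training examples verbatim. The same appendix proves a linear sample-growth lower bound from properness alone.

In the rest of this section, $d=4$ and $L\ge L_0$. The word *optimal* refers to efficient, proper, $L$-regular learners, in the sense of Theorem 4.1.

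### 4.2 Full Synthetic Data Cycle: Quartic Growth Is Necessary

**Corollary 4.5.** In the full synthetic cycle with $n_k=n$, the optimal error is $R^*\asymp\min\{1,Tn^{-1/4}\}$. For $\epsilon\le c_0$, the sample size needed for $R^*\le\epsilon$ is therefore $\Theta((T/\epsilon)^4)$. With unequal sample sizes, their average must still be $\Omega((T/\epsilon)^4)$.

In dimension $d$, the exponent $4$ becomes $2+d/2$.

**Corollary 4.6.** Let $n_k=n$.

1. If $p_i=\alpha p_0+(1-\alpha)\widehat p_i$ for all $i\ge1$, the optimal error is $R^*\asymp\min\{1,\ n^{-1/4}\min(T,1/\alpha)\}$.
2. Suppose the loop is fully synthetic except for a real fraction $\alpha$ in the last training set, and $Tn^{-1/4}$ is below a small constant. Among learners with $R^*\le c_0$, the optimal final error is $R_T\asymp(1+(1-\alpha)T)\,n^{-1/4}$.

In the second case, recovering the single-generation rate requires $\alpha=1-O(1/T)$.

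### 4.3 Balanced Data Cycle: Logarithmic Growth of the Error

**Corollary 4.7.** In the balanced cycle with $n_k=n$, the optimal error is $R^*\asymp\min\{1,n^{-1/4}\log(T+1)\}$.

**Remark 4.8.** Here $A_{i,k}=1/(k+2)$ for $k<i$. The closed form displayed for this cycle by Fu et al. has a bounded coefficient sum and does not agree with their general recursion. The recursion gives a harmonic sum, and Corollary 4.7 shows that this growth cannot be removed.

### 4.4 Phase Transition in the Optimal Error

**Corollary 4.9.** Let every generation, including the first, have $n+m$ examples, and let $p_i=\frac{n}{n+m}p_0+\frac{m}{n+m}\widehat p_i$ for $i\ge1$. With $\nu=1+m/n$, the optimal error is

$$R^*\asymp\min\Big\{1,\ n^{-1/4}\min\big(\nu^{3/4},\,T\nu^{-1/4}\big)\Big\}.$$

**Remark 4.10 (Location of the Transition).** The rise and fall that Fu et al. observed in their bound is thus a property of the optimal error. For $n\ge T^3$, the peak occurs at $\nu\asymp T$ and has height of order $T^{3/4}n^{-1/4}$. The error returns to order $n^{-1/4}$ only at $\nu\asymp T^4$.

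## 5. Theoretical Results for Averaging Learners within Self-Consuming Loops

This section uses no cryptography. Examples are pairs $(X_j,b_j)$ with visible labels. A learner is **averaging** if its model has the form

$$f(x)=w_0(x)+\sum_{j=1}^{n}w_j(x)\,b_j,\qquad w_j\ge0,\quad\sum_{j=0}^{n}w_j\le1.\tag{3}$$

The weights may depend on the generation, all training prompts and fresh randomness, but not on the labels. Examples include kernel regression with nonnegative kernels, nearest neighbors, and softmax attention whose scores depend only on prompts.

The key lemma concerns a *sub-Markov kernel* $B$ on $\mathcal X$, that is, a nonnegative matrix with row sums at most one.

**Lemma 5.1.** Let $0<\kappa\le1\le\Lambda$. Let $G$ map $\mathcal X$ into a Euclidean unit ball, and put $g=BG$. Suppose that:

1. $|G(x)-G(y)|$ and $|g(x)-g(y)|$ are both at least $\kappa|x-y|_\infty$ for all $x,y$;
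2. $|g|\ge1/2$ and $|D_1g|\le\Lambda$ everywhere;
3. $\|\Delta_{1,v}B\phi\|_\infty\le\Lambda v^2\sqrt n\,\|\phi\|_2$ for all real functions $\phi$ and all positive multiples $v$ of $1/M$.

There are $c,C>0$, depending only on $d,\kappa,\Lambda$, such that $M\ge Cn$ implies

$$\max|g|^2\le\max|G|^2-c\,n^{-r}.$$

**Proof sketch of Lemma 5.1.** If little amplitude is lost at $x$, then $B$ averages over a small neighborhood there. Smoothness of $g$ forces the same at nearby points. These neighborhoods must move as $x$ moves, so the weights change quickly. Condition 3 limits that change and forces a radius of order at least $n^{-1/(d+4)}$.

The *test targets* are the $2d+1$ functions

$$\tfrac12,\qquad \tfrac12+\tfrac1{40}\cos2\pi x_l,\qquad\tfrac12+\tfrac1{40}\sin2\pi x_l\qquad(1\le l\le d).$$

They belong to $\mathcal F$ because $4\pi^2<40$.

**Theorem 5.2.** There are constants $c_0,c>0$ with the following property. Fix any data cycle and an averaging learner. Suppose that, for each test target, the learner is $L$-regular and $\mathbb E\|f_k-f_0\|_2^2\le2c_0$ for all $k\le i+1$. Then, for some test target,

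$$\|\mathbb Ef_{i+1}-f_0\|_1\ge c\,S_{i+1}.$$

**Proof sketch of Theorem 5.2.** Combine the mean responses to the test targets into a vector-valued function $g_k$, with $|g_0|=1$. Label noise and regularity imply condition 3 of Lemma 5.1. The lost amplitude $1-\max|g_k|^2$ then satisfies recursion (2) as a lower bound.

## 6. Conclusion

We determined the optimal error of efficient, proper and regular learning on a smooth family, for every data cycle with equal sample sizes. Errors accumulate linearly, with the coefficients found by Fu et al. Unlimited computation reduces the dependence on the number of generations to a logarithm. A general efficient remedy for collapse must therefore relax the requirements on its models or use information beyond the training sample. It remains open whether such a gap occurs for a family not built from encryption.

## Impact Statement

This work is theoretical. The replay construction in Appendix G publishes training examples and is unsuitable for private data.

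## References

- Alemohammad, S., et al. Self-consuming generative models go MAD. ICLR, 2024.
- Bun, M., et al. Stability is stable: Connections between replicability, privacy, and adaptive generalization. STOC, 2023.
- Canetti, R., Krawczyk, H., and Nielsen, J. B. Relaxing chosen-ciphertext security. CRYPTO, 2003.
- Faonio, A., Fiore, D., Herranz, J., and Ràfols, C. Structure-preserving and re-randomizable RCCA-secure public key encryption and its applications. ASIACRYPT, 2019.
- Fu, S., Zhang, S., Wang, Y., Tian, X., and Tao, D. Towards theoretical understandings of self-consuming generative models. ICML, 2024.
- Gerstgrasser, M., et al. Is model collapse inevitable? arXiv:2404.01413, 2024.
- Impagliazzo, R., Lei, R., Pitassi, T., and Sorrell, J. Reproducibility in learning. STOC, 2022.
- Kanabar, M. and Gastpar, M. Model non-collapse: Minimax bounds for recursive discrete distribution estimation. arXiv:2501.19273, 2025.
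- Kearns, M., et al. On the learnability of discrete distributions. STOC, 1994.
- Khelifa, N. B., Turner, R. E., and Venkataramanan, R. Quantifying error propagation and model collapse in diffusion models. arXiv:2602.16601, 2026a.
- Khelifa, N. B., Turner, R. E., and Venkataramanan, R. Recursively trained diffusion models: Limiting collapse distribution and spectral characterization. arXiv:2606.13796, 2026b.
- Korovkin, P. P. On convergence of linear positive operators in the space of continuous functions. Dokl. Akad. Nauk SSSR, 1953.
- Prabhakaran, M. and Rosulek, M. Rerandomizable RCCA encryption. CRYPTO, 2007.
- Racca, G., Valko, M., and Sanyal, A. Language generation with replay. arXiv:2603.11784, 2026.
- Risteski, A. and Vuong, T.-D. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752, 2026.
- Shumailov, I., et al. AI models collapse when trained on recursively generated data. Nature, 2024.
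- Stone, C. J. Optimal global rates of convergence for nonparametric regression. Annals of Statistics, 1982.
- Suresh, A. T., Thangaraj, A., and Khandavally, A. N. K. Rate of model collapse in recursive training. Preprint, 2024.
- Wang, K., Niu, H., and Li, D. Can generative artificial intelligence survive data contamination? arXiv:2602.16065, 2026.
- Xu, S., He, H., and Cheng, G. A probabilistic perspective on model collapse. arXiv:2505.13947, 2025.

## A. Auxiliary Lemmas

Write $\bar f_i=\alpha_if_0+\sum_k\beta_i^kf_k$, and use a bar in the same way for other sequences. Put $\nabla_lf(x)=M(f(x+e_l/M)-f(x))$.

For $v=m/M$, let $\Phi_{l,v}f(x)=\mathbb Ef(x+(U-U')e_l/M)$, where $U,U'$ are independent and uniform on $\{0,\dots,m-1\}$. Applying $z^m-1=(z-1)\sum_{u<m}z^u$ to the shift operator and its inverse gives

$$\Delta_{l,v}=v^2\,\Phi_{l,v}D_l.\tag{4}$$

**Lemma A.1.** For all $\theta,H>0$ there is $\delta=\delta(d,\theta,H)>0$ with the following property. If $F$ maps $\mathcal X$ into a Hilbert space, $|D_lF|\le H$ for all $l$, and the average of $|F|^2$ is at most $\delta$, then $|F|\le\theta$ and $|\nabla_lF|\le\theta$ everywhere.

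*Proof.* Along axis $l$, the function $\nabla_lF$ has mean zero and changes by at most $H/M$ per step. Hence $|\nabla_lF|\le H$. Let $s=\max|F|$, which we may assume positive. Then $|F|\ge s/2$ within distance $s/(2dH)$ of a maximizer, so

$$\frac{s^2}{4}\min\Big\{1,\frac{s}{2dH}\Big\}^d\le\delta.$$

Thus $s\to0$ as $\delta\to0$, uniformly in $M$. Summing differences gives

$$|F(x+ve_l)-F(x)-v\nabla_lF(x)|\le Hv(v-1/M)/2.$$

Taking $v=\lceil M\sqrt s\rceil/M$ yields $|\nabla_lF|\le(2+H/2)\sqrt s$. ∎

Let $h$ be a power of $1/2$ with $2/M\le h\le1/4$. Partition $\mathcal X$ into cubical cells of side $h$. Let $\Pi$ average within each cell, and let $K=\prod_l\Phi_{l,h}$. Let $Q$ be the restriction of $\Pi K$ to cellwise constant functions, which we regard as vectors indexed by cells.

**Lemma A.2.**

1. $D_lK=h^{-2}\big(\prod_{l'\ne l}\Phi_{l',h}\big)\Delta_{l,h}$.
2. $K\Pi$ maps $\mathcal F$ into itself, and $\|K\Pi f-f\|_\infty\le4dh^2$ for $f\in\mathcal F$.
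3. $\|Q^{-1}\|_{\infty\to\infty}\le3^d$. In spectral norm, $\|Q\|\le1$ and $\|\Delta_{l,h}Q^j\|\le8/(j+1)$ for $j\ge0$.

*Proof.* Part 1 follows from (4). Since $\Pi$ commutes with $\Delta_{l,h}$, it also gives $\|D_lK\Pi f\|_\infty\le\|D_lf\|_\infty$. So $K\Pi$ preserves $\mathcal F$.

The operator $K\Pi$ is a product of $d$ one-dimensional Markov operators. Each adds $(U-U')/M$ and then moves to a uniform point in the resulting cell. The first move has mean zero and leaves the point uniform modulo $h$, so the second also has mean zero. The total displacement $z$ satisfies $|z|\le2h$, and $|f(x+ze_l)-f(x)-z\nabla_lf(x)|\le z^2$. Telescoping over the axes proves part 2.

Put $m=hM\ge2$. Along one axis, a uniform point of a cell moves into each adjacent cell with probability

$$q=\binom{m+1}{3}m^{-3}\in[\tfrac18,\tfrac16].$$

Hence $Q=\prod_l(I+q\Delta_{l,h})$. The inverse of each factor has sup norm at most $1/(1-4q)\le3$. On a Fourier mode, factor $l$ has an eigenvalue $t\in[1/3,1]$, and $\Delta_{l,h}$ has eigenvalue $-(1-t)/q$. Part 3 follows from $(1-t)t^j\le1/(j+1)$. ∎

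## B. Proof of Theorem 4.1

### B.1 Lower Bound

Let $b_{i,j}$ be the label of example $j\in\{1,\dots,n_i\}$ at generation $i$. To *read* a response of model $i+1$, decrypt it and return

- $b_{i,j}$, if the plaintext is $j+1$ for some $j\in\{1,\dots,n_i\}$;
- $1$, if the plaintext is $1$;
- $0$, otherwise.

By properness, the real loop has the same law as the following procedure. Choose each example's prompt and source. Obtain its label from $f_0$ or by reading a response of the source model. Give the learner the prompt and a fresh $\mathrm{Enc}(b_{i,j})$.

The *ideal loop* is identical, except that the learner receives $\mathrm{Enc}(j+1)$ in position $j$. In either loop, $f_k(x)$ is the probability that a response of model $k$ at $x$ is read as $1$.

Fix the key. In the ideal loop, the learner's input consists of fresh uniform prompts and encryptions of fixed messages. Let $w_j(x)$ be the probability that its model's response at $x$ decrypts to $j+1$, for $0\le j\le n_i$. These weights depend only on the prompts and fresh randomness, and $f_{i+1}$ has the form (3). The ideal loop is therefore the loop of an averaging learner.

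**Lemma B.1.** Except with negligible probability over the key, the real and ideal values of $\mathbb Ef_k(x)$ and $\mathbb Ef_k(x)f_k(y)$ differ negligibly, simultaneously for all $k,x,y$ and all test targets.

*Proof.* Each quantity is the mean of a bit $Y$. This bit is either one reading at $x$, or the product of independent readings at $x$ and $y$.

Order the $N=\sum_in_i$ training positions by generation and then by index. In hybrid $s$, the first $s$ positions contain encrypted indices and the rest contain encrypted labels. Let $P_s$ be the mean of $Y$ in hybrid $s$, given the key. Hybrid $0$ is real and hybrid $N$ is ideal.

Suppose position $s$ is $(i,j)$. An RCCA adversary can simulate hybrid $s-1$ or $s$, according to its challenge, as follows. It draws all prompts and sources in advance. As soon as a model is trained, it reads all the responses that will be needed from that model. It handles models $1,\dots,i$ using the unrestricted oracle. It then requests a challenge on $(b_{i,j},\,j+1)$ and puts the ciphertext in position $(i,j)$. From then on it reads every answer "test" as $b_{i,j}$.

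This reading is correct for model $i+1$, since both challenge plaintexts are read as $b_{i,j}$. Every later model is trained on encryptions of bits, so by properness it outputs only encryptions of bits. For those models, "test" can only mean the plaintext $b_{i,j}$. The simulation is therefore exact, apart from a negligible error from rounding sampling probabilities.

Before this simulation, let the adversary run independent copies of hybrids $0$ and $N$ using the unrestricted oracle. Call their output bits $Y'$ and $Y''$. At the end, it outputs $1$ with probability $(1+(Y'-Y'')Y)/2$. Its acceptance probabilities under the two challenges differ by

$$\tfrac12\,\mathbb E_{\rm key}\big[(P_0-P_N)(P_{s-1}-P_s)\big],$$

so this quantity is negligible. The bound is uniform over $s$ and the choice of statistic, since the worst choice can be hardwired into the circuit. Summing over $s$ shows that $\mathbb E_{\rm key}(P_0-P_N)^2$ is negligible. There are polynomially many statistics, so Markov's inequality and a union bound complete the proof. ∎

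Fix a key for which Lemma B.1 holds. The quantities $\mathbb E(D_lf_k(x))^2$ and $\mathbb E\|f_k-f_0\|_2^2$ are affine combinations of these moments with polynomially bounded coefficients. So, for large $\lambda$, the ideal learner is $(L+1)$-regular on the test targets.

Take $c_0,c$ from Theorem 5.2 with $L+1$ in place of $L$. Since $|f_k-f_0|\le1$, the bound $R_k\le c_0$ implies $\mathbb E\|f_k-f_0\|_2^2\le2c_0$ in the ideal loop. Theorem 5.2 gives a test target whose ideal bias is at least $cS_{i+1}$. Lemma B.1 and Jensen's inequality then give

$$R_{i+1}\ge cS_{i+1}-\lambda^{-\omega(1)}.$$

Because $S_{i+1}\ge n_i^{-r}$ is at least inverse polynomial, halving $c$ proves (a).

### B.2 Upper Bound

Let $h$ be the smallest power of $1/2$ with $h\ge n^{-1/(d+4)}$. If $h>1/4$, then $n$ is bounded and the constant model $1/2$ suffices.

Otherwise, the model answers a prompt $x$ as follows. It shifts $x$ by the random displacement defining $K$. It chooses a uniform training example in the resulting cell and rerandomizes its response. If the cell is empty, it encrypts a fair bit. This learner is efficient and proper, and $f_{i+1}=Ky_i$, where $y_i$ is the vector of cellwise label means, set to $1/2$ on empty cells.

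**The mean.** A cell is empty with probability $\eta=(1-h^d)^n\le e^{-h^{-4}}$. Thus

$$\mathbb E[y_i\mid\text{past}]=(1-\eta)\Pi\bar f_i+\eta/2.$$

Let $\mu_k=\mathbb Ef_k$. Lemma A.2 and induction give $\mu_k\in\mathcal F$ and $\|\mu_{i+1}-\bar\mu_i\|_\infty\le4dh^2+\eta\lesssim n^{-r}$. By (2), $\|\mu_k-f_0\|_\infty\lesssim S_k$.

**The fluctuations.** Put $\xi_i=y_i-\mathbb E[y_i\mid\text{past}]$. Given the past and the cell counts $N_a$, the entries of $y_i$ are independent. Their expected conditional variances are at most

$$\mathbb E[\mathbf 1_{N_a>0}/N_a]\le2/(nh^d)\le2h^4.$$

The randomness of the counts adds a covariance matrix of trace at most $h^{-d}\eta\lesssim h^4$. Hence $\mathrm{Cov}(\xi_i)\preceq Ch^4I$.

Let $\pi_{k,j}$ be the probability that the ancestry chain from $i$ is at $k$ after $j$ steps. Unrolling the recursion gives

$$y_i-\mathbb Ey_i=\sum_{k\le i}W_k\xi_k,\qquad W_k=\sum_{j\ge0}\pi_{k,j}(1-\eta)^jQ^j.$$

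The $\xi_k$ are martingale differences, and $\|W_k\|\le\sum_j\pi_{k,j}=A_{i,k}$. Each entry of $y_i$ therefore has variance $O(h^4\sum_kA_{i,k}^2)=O(S_{i+1}^2)$. Since $K$ is an average, $R_{i+1}\lesssim S_{i+1}$.

**Regularity.** Both $\sum_j\pi_{k,j}$ and $\sum_k\pi_{k,j}$ are at most one. By Lemma A.2(3) and Cauchy–Schwarz, each entry of $\Delta_{l,h}y_i$ has variance at most

$$Ch^4\sum_k\Big(\sum_j\frac{8\pi_{k,j}}{j+1}\Big)^2\le64Ch^4\sum_{j\ge0}\frac1{(j+1)^2}\lesssim h^4.$$

Lemma A.2(1) now bounds the variance of $D_lf_{i+1}(x)$ by a constant depending only on $d$. Its mean has absolute value at most one. This proves (b). ∎

## C. Proof of Theorem 4.2

Let $h$ be the smallest power of $1/2$ with $nh^{d+4}\ge16\log(3nT)$. If there is no such $h$ below a small constant depending on $d$, output the constant model $1/2$.

Otherwise, decrypt the labels by exhaustive search and form the cell means $y_i$. Round them to the nearest multiples of $h^2$, obtaining $z_i$. Output $f_{i+1}=KQ^{-1}z_i$ if this function takes values in $[0,1]$ and satisfies $\|D_lf_{i+1}\|_\infty\le5\cdot3^d$ for all $l$. If the check fails, output $1/2$. The learner is proper, and it is $L_0$-regular once $L_0\ge5\cdot3^d$.

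Apply Chernoff's bound to the cell counts and Hoeffding's inequality to the labels. Except with probability $3Th^{-d}e^{-nh^{d+4}/8}\le1/n$, we obtain

$$\|y_i-\Pi\bar f_i\|_\infty<h^2/2\qquad\text{for all }i<T.$$

Work on this event. For each cell $a$, let $I_a$ be the smallest interval with endpoints in $h^2\mathbb Z$ that contains $\Pi f_0(a)$. We show by induction that $\Pi f_k(a)\in I_a$.

If this holds for $k\le i$, then $\Pi\bar f_i(a)\in I_a$, and rounding gives $z_i(a)\in I_a$. Hence $\|z_i-\Pi f_0\|_\infty\le h^2$ and $\|\Delta_{l,h}z_i\|_\infty\le5h^2$. Lemma A.2 gives the required bound on $D_lKQ^{-1}z_i$. It also gives

$$\|KQ^{-1}z_i-f_0\|_\infty\le3^d\|z_i-\Pi K\Pi f_0\|_\infty+\|K\Pi f_0-f_0\|_\infty\lesssim h^2.$$

The check therefore succeeds, and $\Pi f_{i+1}=z_i$ closes the induction. Thus $R^*\lesssim h^2+1/n$. ∎

## D. Proofs of the Corollaries

By Theorem 4.1, it suffices to evaluate (2).

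**Corollary 4.5.** Every $A_{i,k}$ equals one, so $S_T=\sum_kn_k^{-1/4}$. By convexity, this is at least $T(T^{-1}\sum_kn_k)^{-1/4}$, with equality for equal sample sizes.

**Corollary 4.6.** In the first case, $S_T=n^{-1/4}\sum_{j<T}(1-\alpha)^j\asymp n^{-1/4}\min(T,1/\alpha)$, and $S_k$ is nondecreasing. In the second, $S_T=n^{-1/4}(1+(1-\alpha)(T-1))$.

**Corollary 4.7.** Downward induction on $k<i$ gives

$$A_{i,k}=\frac1{i+1}+\sum_{j=k+1}^{i-1}\frac{1}{(j+1)(j+2)}=\frac1{k+2}.$$

Thus $S_T=n^{-1/4}\sum_{j=1}^T1/j$.

**Corollary 4.9.** Apply the first case of Corollary 4.6 with sample size $n\nu$ and $\alpha=1/\nu$. ∎

## E. Proof of Lemma 5.1

Fix $x_0\in\mathcal X$, and put

$$z=g(x_0),\qquad\gamma=\max|G|^2-|z|^2\ge0,\qquad H=4\Lambda/\kappa.$$

Let $v$ be a positive multiple of $1/M$ with $Hv\le1/2$. We claim that

$$\gamma\le\kappa^2v^2/16\quad\Longrightarrow\quad nv^{d+4}\ge c_1,\tag{5}$$

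where $c_1>0$ depends only on $d,\kappa,\Lambda$.

Let $Z_x$ equal $G(y)$ with probability $B(x,y)$, and $0$ with the remaining probability. Then $\mathbb EZ_x=g(x)$, and

$$\mathbb E|Z_x-z|^2\le\gamma-2\langle g(x)-z,z\rangle.$$

Put $Z=Z_{x_0}$, and let $Z'$ be an equal mixture of $Z_{x_0+ve_1}$ and $Z_{x_0-ve_1}$. Under the hypothesis of (5), condition 2 and (4) give

$$\mathbb E|Z-z|\le\frac{\kappa v}{4},\qquad\mathbb E|Z'-z|^2\le\gamma-\langle\Delta_{1,v}g(x_0),z\rangle\le2\Lambda v^2.$$

Condition 1 and Jensen's inequality, applied to each component of the mixture, give $\mathbb E|Z'-z|\ge\kappa v$. Since $\min(t,Hv)\ge t-t^2/(Hv)$ for $t\ge0$,

$$\mathbb E\min(|Z'-z|,Hv)\ge\kappa v-\frac{2\Lambda v}{H}=\frac{\kappa v}{2}.$$

Define the tent function $\tau(\zeta)=Hv-\min(|\zeta-z|,Hv)$, and let $\phi=\tau\circ G$. Since $|z|\ge1/2\ge Hv$, we have $\tau(0)=0$. Hence $B\phi(x)=\mathbb E\tau(Z_x)$, and

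$$-\Delta_{1,v}B\phi(x_0)=2\big(\mathbb E\tau(Z)-\mathbb E\tau(Z')\big)\ge\kappa v/2.$$

By condition 1, the support of $\phi$ has diameter at most $2Hv/\kappa$. Its measure is therefore at most $(4Hv/\kappa+1/M)^d\le(5Hv/\kappa)^d$. As $0\le\phi\le Hv$, condition 3 yields

$$\frac{\kappa v}{2}\le\Lambda v^2\sqrt n\cdot Hv\Big(\frac{5Hv}{\kappa}\Big)^{d/2}.$$

This proves (5).

Choose $c_2>0$ with $c_2^{d+4}<c_1$ and $Hc_2\le1/2$, and put $v_0=c_2n^{-1/(d+4)}$. If $M\ge n/c_2$, there is a multiple $v$ of $1/M$ in $[v_0/2,v_0]$. For this $v$, the conclusion of (5) fails. Thus $\gamma>\kappa^2c_2^2n^{-r}/64$. Since $x_0$ was arbitrary, the lemma follows. ∎

## F. Proof of Theorem 5.2

**The mean recursion.** For the prompts and weights at generation $t$, define the sub-Markov kernel

$$B_t\phi(x)=\mathbb E\sum_{j\ge1}w_j(x)\phi(X_j).$$

The prompts and weights are independent of the past, and their law does not depend on the target. Given them and the past, the labels are independent with means $\bar f_t(X_j)$. Therefore

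$$\mathbb Ef_{t+1}=\mathbb Ew_0+B_t\,\mathbb E\bar f_t.$$

Let $\mu_k^0$ be the mean of $f_k$ for the constant target, and let $\mu_k^1,\dots,\mu_k^{2d}$ be its means for the other test targets. Set

$$g_k=\frac{40}{\sqrt d}\,\big(\mu_k^s-\mu_k^0\big)_{s=1}^{2d}.$$

Then $g_{t+1}=B_t\bar g_t$ and $g_0(x)=d^{-1/2}(\cos2\pi x_l,\sin2\pi x_l)_{l\le d}$. In particular, $|g_0|=1$ and $|g_k|\le1$. We now verify the conditions of Lemma 5.1 for $G=\bar g_t$ and $g=g_{t+1}$, for each $t\le i$.

**Conditions 1 and 2.** Put $\theta=1/(240d^{3/2})$, $\kappa=d^{-1/2}$ and $\Lambda=120L$. Regard $f_k(x)-f_0(x)$ as an element of the Hilbert space of square-integrable random variables. Apply Lemma A.1 with $H=L+1$, choosing $c_0=\delta/2$. For every test target and $k\le i+1$,

$$\mathbb E(f_k(x)-f_0(x))^2\le\theta^2,\qquad|\nabla_l(\mathbb Ef_k-f_0)|\le\theta.\tag{6}$$

Since $80\sqrt2<120$, these bounds and regularity give

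$$|g_k-g_0|\le\tfrac12,\qquad|\nabla_l(g_k-g_0)|\le\tfrac12d^{-3/2},\qquad|D_1g_k|\le\Lambda.$$

The same bounds hold for $\bar g_t$ by convexity. Also, $|g_0(x)-g_0(y)|\ge4\kappa|x-y|_\infty$. The differences $g_k-g_0$ and $\bar g_t-g_0$ are $(\kappa/2)$-Lipschitz in this distance. Conditions 1 and 2 follow.

**Condition 3.** Use the constant target $1/2$. By (6),

$$\mathbb E\big[\bar f_t(y)(1-\bar f_t(y))\big]\ge\tfrac14-\theta^2\ge\tfrac15\qquad\text{for every }y.$$

The second moment of $\Delta_{1,v}f_{t+1}(x)$ is at most $L^2v^4$, by regularity and (4). It is at least the expected conditional variance given the past, prompts and weights. Since the prompts and weights are independent of the past,

$$L^2v^4\ge\mathbb E\sum_{j\ge1}(\Delta_{1,v}w_j(x))^2\,\bar f_t(X_j)(1-\bar f_t(X_j))\ge\frac15\,\mathbb E\sum_{j\ge1}(\Delta_{1,v}w_j(x))^2.$$

Cauchy–Schwarz now gives $|\Delta_{1,v}B_t\phi(x)|\le\sqrt5\,Lv^2\sqrt{n_t}\,\|\phi\|_2$, which implies condition 3.

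**Accumulation.** Put $u_k=1-\max|g_k|^2$, so that $u_0=0$. Lemma 5.1 and convexity of the squared norm give

$$u_{t+1}\ge1-\max|\bar g_t|^2+cn_t^{-r}\ge\sum_{k=1}^{t}\beta_t^ku_k+cn_t^{-r}.$$

By (2), $u_{i+1}\ge cS_{i+1}$. At every $x$,

$$|g_{i+1}(x)-g_0(x)|\ge1-|g_{i+1}(x)|\ge u_{i+1}/2.$$

The average of the left side over $x$ is at most $160\sqrt d$ times the largest value of $\|\mathbb Ef_{i+1}-f_0\|_1$ among the test targets. This proves the theorem. ∎

## G. Extensions

### G.1 A Gap without Any Smoothness Requirement

Take $d=0$, so that there is one prompt and the data are encrypted coin flips. Let $\rho$ be the largest root-mean-square error over $k\le T$ and $f_0\in[1/4,3/4]$. Put $V_{i+1}=\sum_kA_{i,k}^2/n_k$ and $V=\max_{k\le T}V_k$.

**Theorem G.1.** Under Assumption 3.1, every efficient proper learner has $\rho\gtrsim\min\{1,\sqrt V\}$, except with negligible probability over the key. An efficient proper learner attains this order for all data cycles and sample sizes.

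*Proof.* The upper bound is attained by rerandomizing a uniformly chosen training response. In that loop, $f_k$ is unbiased and has variance at most $V_k/4$.

Lemma B.1 applies unchanged to the targets $1/4$, $1/2$ and $3/4$. Since $V\ge1/n_0$, it suffices to prove the lower bound for averaging learners, with $\rho$ taken over these three targets. We may assume $\rho\le1/8$.

Let $s_t=\mathbb E\sum_{j\ge1}w_j$ at generation $t$. Start the ancestry chain at $i$, and kill it on arrival at $t$ with probability $1-s_t$. Let $a_k$ be the probability that it reaches $k$ and survives there. Let $q_t$ be the probability that it is killed at $t$. Then $A_{i,k}=a_k+\sum_tq_tA_{t,k}$.

The mean of $f_{i+1}$ is affine in $f_0$, with slope $1-\sum_tq_t$. Comparing the targets $1/4$ and $3/4$ gives $\sum_tq_t\le4\rho\le1/2$.

At the target $1/2$, the martingale increment $f_{k+1}-\mathbb E[f_{k+1}\mid\text{past}]$ has variance at least

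$$(\tfrac14-\rho^2)\,\mathbb E\sum_{j\ge1}w_j^2\ge\frac{s_k^2}{5n_k}.$$

Its coefficient in $f_{i+1}$ is the probability of reaching $k$ alive. Hence $\sum_ka_k^2/n_k\le5\rho^2$. The triangle inequality gives $\sqrt{V_{i+1}}\le\sqrt5\rho+\frac12\sqrt V$. Maximizing over $i$ yields $\rho\ge\sqrt{V/20}$. ∎

Efficient proper learners thus need $\Theta(T/\epsilon^2)$ samples per generation in the full synthetic cycle. The proof of Theorem 4.2, with a single cell, shows that an unbounded learner needs only $O(\epsilon^{-2}\log(T/\epsilon))$.

### G.2 Escaping by Memorization

**Proposition G.2.** Suppose an efficient learner achieves expected TV error $\epsilon\le1/2$ from $N$ real examples. Suppose $p_0$ and all of the learner's outputs give every point mass at most $\epsilon/(Tn^2)$. If $\alpha_i\le1/2$ for $i\ge1$ and $n_k=n\ge C(N/\epsilon)\log(NT/\epsilon)$, then some efficient learner has expected TV error at most $4\epsilon$ at every generation.

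*Proof.* Generation $0$ stores its first $N$ examples as $E$. Each later generation takes $E$ to be the set of points occurring at least twice in its sample, or its first $N$ examples if that set has the wrong size. Every generation trains the given learner on $E$ in random order. Its model replays a uniform element of $E$ with probability $\epsilon$, and otherwise samples from the trained model.

Compare this with the loop in which every generation is handed the original $E$. In that loop, each expected error is at most $2\epsilon$. The two loops agree unless some later sample contains an element of $E$ fewer than twice, or two non-replayed examples in one sample coincide. Each element of $E$ is drawn with probability at least $\epsilon/(2N)$, so the first event has probability at most $TNe^{-n\epsilon/(16N)}\le\epsilon$. The second has probability at most $\epsilon$ by the bound on point masses. ∎

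In our family all point masses are at most $M^{-d}$, so the proposition applies on a sufficiently fine grid. The conclusion of Theorem 4.1(a) therefore cannot be extended to unrestricted models.
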